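# The Price of a Missing Reset in Learning Finite Automata from Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund, Kearns, Ron, Rubinfeld, Schapire and Sellie showed that an $n$-state automaton whose inequivalent states are separated by strings of length $d$ can be learned from a random walk at cost $\mathrm{poly}(n,2^d)$, provided the learner can reset the machine. For randomly labeled automata they also removed the reset. We ask what removing it costs when only $n$ and $d$ are known. For $10\log\log n\le d\le O(\log n)$, we construct automata that cannot be learned in polynomial time, even with $2^d/\log^5 n$ resets. This assumes that Goldreich's function on random hypergraphs is one-way for suitable sensitive predicates. Under a quasi-polynomial form of the assumption, the cost is $n^{\Omega(d)}$. We match this bound with an unconditional algorithm of cost $n^{O(d)}$ that uses no reset and, with high probability, never makes a wrong prediction. The same algorithm runs in polynomial time on randomly labeled strongly connected automata, outside an inverse-polynomial fraction of the labelings. It thereby recovers, with high probability over the walk, the reliability that Freund et al. gave up along with the reset.

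## 1. INTRODUCTION

Freund, Kearns, Ron, Rubinfeld, Schapire and Sellie [9] gave two efficient algorithms for predicting the output of a finite automaton along a random walk. In both, the graph of the automaton is arbitrary and the state labels are random.

Their first algorithm uses the random labels for one purpose only: to ensure that any two inequivalent states are told apart by a short input string. We call the length needed the *depth* of the automaton. The algorithm learns every $n$-state automaton of depth $d$ at cost $\mathrm{poly}(n,2^d)$, where *cost* means the larger of the total number of mistakes and the time per prediction. However, it must be able to reset the machine.

Their second algorithm needs no reset. It relies on a further consequence of the random labels, the existence of short *local homing sequences*. It also loses *reliability*, the property that the learner may admit ignorance but is never wrong.

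One might expect the further hypothesis to be removable, since a learner that chooses its own inputs can dispense with the reset at polynomial cost [13]. We show that, under a cryptographic assumption, a passive learner cannot. Our results are the following.

- **A lower bound (Theorem 1).** Let $10\log\log n\le d\le O(\log n)$. If Goldreich's function is one-way in the sense of Assumption A below, then automata of depth $d$ cannot be learned at polynomial cost, even with $2^d/\log^5 n$ resets. Under the quantitative Assumption B, the cost is $n^{\Omega(d)}$.
- **A matching algorithm (Theorem 7).** For every $d$, automata of depth $d$ can be learned without a reset at cost $n^{O(d)}$. With high probability, no prediction is wrong.

The depth supplied by a random labeling is $O(\log n)$. At depth $\Theta(\log n)$, the cost is therefore polynomial with a reset and, under Assumption B, $n^{\Theta(\log n)}$ without one.

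The lower bound limits both algorithms of [9]. The first uses $O(nd2^d)$ resets in expectation. Under Assumption A, no efficient learner for the same class can save more than a factor of $n\cdot\mathrm{polylog}(n)$. The second has cost exponential in the length $l$ of the local homing sequences. Our hard automata have such sequences with $l=O(d\log n)$, so under Assumption B that exponential dependence is necessary.

The hard automata are not randomly labeled. They have the structural properties on which the analysis in [9] rests, and they show how much can be deduced from those properties. For randomly labeled automata our result is positive: in the strongly connected case, reliability with high probability can be retained at polynomial cost without a reset (Theorem 13).

The idea of the construction is to let every bit of the machine's memory be inspected, but only through a one-time pad that the inspection destroys. A learner that can return to a state may inspect it many times and so identify it. A learner on a single walk gets one look. The machine manufactures new pads from the random input, and it runs out only when $\Omega(\log n)$ rare inspections occur in close succession. The difficulty is that the pads conceal the very computation that produces them, so their pseudorandomness does not by itself give a proof. Our reduction resolves this circularity by generating the walk backward in time.

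After a history of the problem and the definitions, Section 4 proves the lower bound and Section 5 presents the algorithm. Each begins with the combinatorial facts it needs. Section 6 returns to random labelings.

## 2. HISTORY OF THE PROBLEM

In active learning, the role of the reset is well understood. Angluin [1] learns any automaton in polynomial time from queries and counterexamples, with a reset between queries. Rivest and Schapire [13] replace the reset by a homing sequence and keep the running time polynomial.

Passive learning of arbitrary automata is hard under cryptographic assumptions. Kearns and Valiant [12] proved this in the distribution-free model. Daniely and Vardi [8] proved it for uniformly random inputs, using automata that evaluate a local pseudorandom generator. These results hold even when each example starts afresh from the initial state, so they do not separate learning with and without a reset. Sharan, Kakade, Liang and Valiant [15] give upper and lower bounds for predicting hidden Markov models from short windows. They study average error, with no condition that states be distinguishable.

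Positive results for passive learning often assume that states are easily distinguished. Trakhtenbrot and Barzdin' [16] showed that a random labeling of any graph has logarithmic depth, and Freund et al. [9] turned this fact into the algorithms described above. Ron, Singer and Tishby [14] and Clark and Thollard [7] obtained analogous algorithms for probabilistic automata, from independent strings generated at the start state. Recently Cheng [6] learned automata with random *transitions* from one label per string. We know of no earlier superpolynomial separation between passive learning of deterministic automata with and without a reset. Nor do we know of an earlier quasi-polynomial reset-free algorithm for all automata of logarithmic depth.

Several of our ingredients come from earlier work. Masking the memory of a device against probes is the theme of the private circuits of Ishai, Sahai and Wagner [11]. Absorbing a key-dependent message into a random sample is an idea of Applebaum, Cash, Peikert and Sahai [3]. The use of a sensitive coordinate to recover the input of a local function follows Applebaum [2]. Our algorithm borrows two devices from [9]: identifying states with their signatures, and trying all short input/output windows as substitutes for a reset.

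## 3. PRELIMINARIES

Automata are deterministic, with inputs in $\{0,1\}$ and state labels in $\{+,-\}$. We write $qx$ for the state reached from $q$ on the string $x$, and $q\langle x\rangle$ for the $|x|+1$ labels seen on the way. Logarithms are to base 2.

A string $x$ *distinguishes* $p$ and $q$ if $p\langle x\rangle\ne q\langle x\rangle$. Two states are *equivalent* if no string distinguishes them. The *$d$-signature* of $q$ is the table $x\mapsto q\langle x\rangle$ on $\{0,1\}^d$.

**DEFINITION 1.** An automaton has *depth at most $d$* if every two inequivalent states are distinguished by a string of length at most $d$. The class of such automata with at most $n$ states is $\mathcal A(n,d)$.

A string $w$ is a *local homing sequence for $q$* if $p\langle w\rangle=q\langle w\rangle$ implies $pw=qw$ for every state $p$.

We use the learning protocol of [9]. The machine begins in its start state and reads uniformly random bits. In each trial the learner sees the next input bit, predicts the label of the resulting state, and then sees that label. A wrong prediction is a *prediction mistake*. The learner may instead answer "?", which is a *default mistake*. A learner with resets may also return the machine to its start state after a trial.

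**DEFINITION 2.** An *$(m,t,R)$-learner* for a class uses at most $t$ steps per trial and at most $R$ resets. On every automaton in the class, with probability at least $3/4$, it makes at most $m$ mistakes of both kinds over the entire infinite walk.

We quote three facts from [9].

- **(F1)** [9, Lemma 3 and the proof of Lemma 4]. There is an algorithm for $\mathcal A(n,d)$ with time $\mathrm{poly}(n,2^d)$ per trial and no prediction mistakes. It makes $O(nd2^d)$ default mistakes in expectation and resets after each.
- **(F2)** [9, Theorem 2]. A uniformly random labeling of any $n$-state graph has depth at most $\lceil 2\log(n^2/\delta)\rceil$ with probability at least $1-\delta$.
- **(F3)** [9, Lemma 7]. Fix $c>0$ and let $n$ be large. For a uniformly random labeling of any strongly connected $n$-state graph, with probability at least $1-n^{-c}$, every state has a local homing sequence of length $O(\log n)$.

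A superpolynomial lower bound must rest on a computational assumption. There are only $2^{O(n\log n)}$ automata with at most $n$ states, so majority vote over the consistent ones makes $O(n\log n)$ mistakes without a reset.

We assume the hardness of inverting Goldreich's function [10]. Let $s\in\{0,1\}^N$ be a *key* and let $P:\{0,1\}^k\to\{0,1\}$ be a predicate. A *sample* is a uniformly random tuple $(j,i_1,\dots,i_k)$ of distinct indices, together with the bit

$$s_j\oplus P(s_{i_1},\dots,s_{i_k}).$$

The separate term $s_j$ is what makes the full predicate *sensitive*. An algorithm *recovers the key in time $T(N)$* if the following holds for all large $N$. Given access to independent samples for a uniformly random key, it outputs the key within $T(N)$ steps with probability at least $2/5$.

**ASSUMPTION A.** *For every $c$ there are a constant $k$ and a predicate $P$ for which no algorithm recovers the key in time $N^c$.*

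**ASSUMPTION B.** *There are $\alpha>0$ and predicates $P_N$ of arity $k(N)\le\log N$ for which no algorithm recovers the key in time $N^{\alpha\log N}$.*

Assumption A follows from the one-wayness of random local functions with sensitive predicates and arbitrary polynomial output length. This is the assumption from which Applebaum [2] derives local pseudorandom generators, and the usual candidate is the XOR-MAJ predicate [4]. Assumption B is its counterpart for logarithmic locality. Applebaum and Raykov [5] study assumptions of this kind on expanding hypergraphs; we need only random hypergraphs.

## 4. A LOWER BOUND FOR LEARNING WITH FEW RESETS

This section proves the following theorem.

**THEOREM 1.** *Fix $C>0$. Let $d=d(n)$ be an integer function, computable in polynomial time, with $10\log\log n\le d\le C\log n$ for all large $n$. Let $R=\lfloor 2^d/\log^5 n\rfloor$.*

*(a) Under Assumption A, there is no algorithm that is an $(m,t,R)$-learner for $\mathcal A(n,d)$ for all large $n$, with $m$ and $t$ polynomial in $n$.*

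*(b) Under Assumption B, there is a constant $c>0$ such that no algorithm is an $(n^{cd},n^{cd},R)$-learner for $\mathcal A(n,d)$ for all large $n$.*

*Both statements remain true for the subclass of strongly connected automata in which every state has a local homing sequence of length $O(d\log n)$.*

The lower end of the range is within a constant factor of the least possible depth. There are at most $2^{2^{d+1}}$ signatures, so $n$ inequivalent states require $d\ge\log\log n-1$.

### 4.1. Combinatorics

Fix a large $N$, a key $s\in\{0,1\}^N$, and a predicate $P$ of arity $1\le k\le\log N$. Put $n=N^5$ and $d=d(n)$, and define

$$L=\lceil\log N\rceil,\quad \nu=\Big\lfloor\log\frac{N-1}{2k}\Big\rfloor,\quad B=2k\nu,\quad a=\lceil\log 5L\rceil,\quad h=d-2a-1.$$

For large $N$ we have $\nu\ge1$, $B\le 2L^2$, $2^a\le10L$ and $h\ge a$. We now describe an automaton $M_s$.

**Pads.** Fix disjoint sets $I_1,\dots,I_{2k}\subseteq\{1,\dots,N-1\}$, each of size $2^\nu$. A *block* $u\in\{0,1\}^B$ encodes indices $i_1\in I_1,\dots,i_{2k}\in I_{2k}$, using $\nu$ bits for each. Its *pad* is the bit

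$$F(u)=P(s_{i_1},\dots,s_{i_k})\oplus P(s_{i_{k+1}},\dots,s_{i_{2k}}).$$

**Memory.** The memory consists of a stack of at most $L$ pads and a work area for the block now being read. The work area holds:

- the number of complete indices read so far, which is less than $2k$;
- the key bits at those indices;
- the bits read so far of the next index, fewer than $\nu$ in number.

To *feed* a bit to the memory, append it to the partial index. When that index is complete, replace it by the corresponding key bit. When the block is complete, compute its pad from the $2k$ stored key bits and clear the work area. Push the pad if the stack has height less than $L$, and discard it otherwise.

We describe the memory by one-bit *cells*, with addresses in $\{0,1\}^a$. The cell at address $0^a$ is always 0. There are $L$ cells encoding the stack height. Another $L$ encode the number of complete indices together with the partial index; this pair has at most $2k2^\nu<N$ values. There are $2L$ cells for the stored key bits and $L-1$ for the pads below the top of the stack. This uses $5L\le2^a$ addresses, and all unused cells are 0.

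The *answer* at an address is the value of that cell XORed with the top pad. For this purpose the top pad of an empty stack is 0. The answer at $0^a$ gives the top pad, and the remaining answers then give all the cells. Hence

$$\text{two different memories have different answers at some address.}\tag{1}$$

**Commands.** Every infinite input parses uniquely into commands of two kinds.

- A *data command* is $1^i0b$, with $0\le i<h$ and $b\in\{0,1\}$. On reading $b$, the machine feeds it to the memory.
- A *probe* is $1^hzb$, with $z\in\{0,1\}^a$ and $b\in\{0,1\}$. On reading $b$, the machine pops the stack if it is nonempty. The value of $b$ is ignored.

A state of $M_s$ consists of a memory and a *node*. The node is the part of the current command read so far, except that all the strings $1^i0$ with $i<h$ are merged into one node $D$.

The label is $+$ at node $1^h$. At a node $1^hz$ with $|z|=a$, the label is $+$ exactly when the answer at address $z$ is 1. All other labels are $-$. The start state has the empty node, an empty stack and a clear work area. We keep only the states reachable from it.

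**LEMMA 2.** *For large $N$, the automaton $M_s$ belongs to $\mathcal A(n,d)$.*

*Proof.* There are at most $2^{L+1}\le4N$ stacks and at most $N2^{2k}\le N^3$ work areas. There are $h+2^{a+1}=O(\log N)$ nodes. So the number of states is at most $N^5$.

Define the *phase* of a state to be the length of its node, giving $D$ the phase $h+a$. The input 1 always advances the phase by one modulo $h+a+1$. The label $+$ always occurs at phase $h$, and otherwise occurs only at phase $h+a$. Consider two inequivalent states, of phases $\phi$ and $\phi'$.

Suppose that $\phi\ne\phi'$. On input $1^{h+a}$, each walk visits every phase once. If their outputs agree, then whenever one walk is at phase $h$, the other is at phase $h+a$. Thus both $\phi-\phi'$ and $\phi'-\phi$ are congruent to $a$, and $h+a+1$ divides $2a$. This is impossible because $0<2a<h+a+1$. So $1^{h+a}$ distinguishes the states.

Suppose that $\phi=\phi'<h$. The nodes are equal, so the memories differ. By (1), some string $1^{h-\phi}z$ distinguishes the states.

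Finally suppose that $\phi=\phi'\ge h$, and take any distinguishing string. Whatever the input, both walks reach phase 0 after the same number of steps, at most $a+1$. Either the string distinguishes the states within these steps, or it leaves them in different states of phase 0. In the latter event the previous case applies. The total length needed is at most $(a+1)+(h+a)=d$. ∎ (Lemma 2)

**LEMMA 3.** *The automaton $M_s$ is strongly connected, and each of its states has a local homing sequence of length $O(d\log n)$.*

*Proof.* From any state we can finish the current command, feed bits until the work area is clear, and probe until the stack is empty. This returns to the start state.

Given a state $q$, read $1^{h+a}$ and then continue with 1's until the walk from $q$ has phase 0. By the preceding proof, any walk with the same output also has phase 0. Next execute $L$ probes, which empties both stacks. Then probe every address once. These last probes leave the memories unchanged, so by (1) equal outputs imply equal final states. The total length is at most $(2+L+2^a)d$. ∎ (Lemma 3)

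Call a probe at address $0^a$ a *test*. Call a probe made on an empty stack an *underflow*. The *skeleton* of a walk from the start state is its sequence of commands, with the last bit of each erased.

On a random walk, the commands are independent. Each is a probe with probability $2^{-h}$ and a test with probability $2^{-h-a}$. The erased bits are uniform and independent of the skeleton. The skeleton determines the stack height at all times, and it determines which block supplied each pad on the stack.

Put $\theta=e(B+1)2^{-h}$. Then $\theta=O(2^{-d}\log^4n)$. For large $N$ this gives

$$\theta\le2^{-d/2},\qquad \theta^L\le n^{-d/10},\qquad (R+1)\theta=O(1/\log n).\tag{2}$$

**LEMMA 4.** *A random skeleton, drawn up to and including its $g$th test, contains an underflow with probability at most $2\theta+2g2^d\theta^{L+1}$.*

*Proof.* Regard the skeleton as the first $T$ commands of an infinite random sequence. Then $\mathbf E[T]=g2^{h+a}\le g2^d$.

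Suppose that the first underflow is command $j\le T$. Let $i<j$ be the last command after which the stack has height $L$, with $i=0$ if there is none. Let $p$ be the number of probes among commands $i+1,\dots,j$.

No pad is discarded in this interval, and every probe except the last removes one. The number of blocks completed in the interval is therefore $p-1$ if $i=0$, and $p-1-L$ if $i>0$. In particular, $p\ge L+1$ when $i>0$. In both cases the interval has fewer than $pB$ data commands. Thus the $(B+1)p$ commands following command $i$ include at least $p$ probes.

For fixed $i$ and $p$, this last event has probability at most

$$\binom{(B+1)p}{p}2^{-hp}\le\theta^p.$$

It is independent of the event $i<T$, which depends only on the first $i$ commands. Since $\theta\le1/2$, the probability of an underflow is at most

$$\sum_{p\ge1}\theta^p+\sum_{i\ge1}\Pr[i<T]\sum_{p\ge L+1}\theta^p\le2\theta+2\,\mathbf E[T]\,\theta^{L+1}.$$

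∎ (Lemma 4)

### 4.2. Reduction

We show that a walk without underflows can be generated from samples alone. For now, assume that the single key bit $s_N$ is known.

**LEMMA 5.** *Given $j\in\{1,\dots,N\}$, one can generate a fresh uniformly random block $u$ together with the bit $F(u)\oplus s_j$. The expected number of samples used is at most $2N(5k)^k$.*

*Proof.* Order the pair $j,N$ as $j_1,j_2$ so that $j_1\notin I_1\cup\dots\cup I_k$ and $j_2\notin I_{k+1}\cup\dots\cup I_{2k}$. This is possible because $N$ lies in neither union and $j$ lies in at most one.

Draw samples until one has its tuple in $\{j_1\}\times I_1\times\dots\times I_k$. Then draw samples until one has its tuple in $\{j_2\}\times I_{k+1}\times\dots\times I_{2k}$. All tuples in these products have distinct entries, so the accepted indices form a uniformly random block $u$. The XOR of the two sample bits is $F(u)\oplus s_j\oplus s_N$, and $s_N$ can be removed.

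Since $2^\nu\ge N/(5k)$, each draw is accepted with probability at least $2^{\nu k}/N^{k+1}\ge1/(N(5k)^k)$. ∎ (Lemma 5)

**LEMMA 6.** *Let $S$ be a finite skeleton without underflows. With one call to Lemma 5 per block, and polynomial additional work, one can do either of the following.*

*(i) Generate the inputs and labels of a random walk on $M_s$ conditioned on having skeleton $S$.*

*(ii) If $S$ ends in a test and an index $j$ is given, generate such a walk up to the trial that asks for the answer to that test. In place of that answer, produce a bit $y$ for which the answer equals $y\oplus s_j$.*

*Proof.* A *form* is an expression $b\oplus s_i$ in which $b$ and $i$ are known. Constants can be written as forms because $s_N$ is known. Given a form with value $v$, Lemma 5 yields a uniform block $u$ and the bit $y=F(u)\oplus v$. It also yields a form for the pad, namely $F(u)=y\oplus v$.

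The skeleton divides the data commands into blocks. If the last block is incomplete, we will generate it in full and use only a prefix. Each probe uses the top pad, and no pad is used by two probes.

First generate every block whose pad is used by no probe, taking $v=0$. Then process the probes **from last to first**. We maintain the following invariant: when a probe is about to be processed, every block not used by this probe or an earlier one has been generated, and we have a form for its pad.

The invariant supplies a form for the cell addressed by the current probe. There are four cases.

1. The cell is unused, is the zero cell, or encodes the stack height. Its value is determined by $S$.
2. The cell encodes the number of complete indices and the partial index. The block in the work area is not yet complete at this point of the walk, so neither this probe nor an earlier one uses its pad. That block has been generated, and the value of the cell is known.
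3. The cell holds a stored key bit. For the same reason we know its index $i$, and its form is $s_i$.
4. The cell holds a pad below the top. This pad remains on the stack after the probe, so the invariant gives a form for it.

Let $v$ be the value of the cell. Generate the block $u$ of the top pad, together with $y=F(u)\oplus v$. The bit $y$ is exactly the answer to the probe. We also obtain a form for $F(u)$, which preserves the invariant.

For (ii), change only the treatment of the final test: use the form $s_j$ in place of the zero cell. This gives $y=F(u)\oplus s_j$. The true answer is $F(u)=y\oplus s_j$, and this is also the required form for the pad.

The order in which blocks are generated depends only on $S$. Each block is uniform given the previously generated blocks, whichever form is supplied. The blocks are therefore independent and uniform. Choose the ignored last bits of the probes uniformly as well. The inputs now have the required distribution. Every answer produced is the true answer on those inputs, and all other labels are determined by $S$. ∎ (Lemma 6)

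*Proof of Theorem 1.* Suppose that an $(m,t,R)$-learner is given, with $1\le m\le n^{d/20}$. We use it to recover an arbitrary key $s$. By Lemmas 2 and 3, its guarantee applies to $M_s$. Put $g=10m$.

Consider first an ideal experiment. Prepare $R+1$ independent random walks on $M_s$, each ending at its $g$th test. Present the first walk to the learner, and switch to the next walk whenever it resets. Stop when it has been asked for the answers to $g$ tests in all. It cannot run out of data before then, and its view has the same distribution as in the real protocol.

By Lemma 4 and (2), the probability that any of the prepared walks has an underflow is at most

$$2(R+1)\theta\,\big(1+g2^dn^{-d/10}\big)=o(1).$$

Let $Z$ be the number of correct predictions minus the number of wrong predictions on the $g$ tests. Set $Z=0$ if any prepared walk has an underflow. For large $N$, with probability at least $0.7$ there is no underflow and there are at most $m$ mistakes. In that event $Z\ge g-2m=8m$. Always $Z\ge-10m$. Therefore

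$$\mathbf E[Z]\ge5.6m-3m\ge g/4.$$

The following procedure casts one *vote* on a key bit $s_j$.

1. Draw the $R+1$ skeletons. Abstain if any has an underflow.
2. Choose one of their $(R+1)g$ tests uniformly. Cut its skeleton off at that test and fill it in by Lemma 6(ii), obtaining a bit $y$. Fill in the other skeletons by Lemma 6(i).
3. Run the learner until it reaches the chosen test or has been asked about $g$ tests. If it reaches the chosen test and predicts an answer $b\in\{0,1\}$, vote for $b\oplus y$. Otherwise abstain.

The vote is correct exactly when the prediction is correct. Up to the chosen test, the learner's view is distributed as in the ideal experiment. Averaging over the choice of test gives

$$\Pr[\text{correct vote}]-\Pr[\text{wrong vote}]=\frac{\mathbf E[Z]}{(R+1)g}\ge\frac1{4(R+1)}.$$

By Hoeffding's inequality, the majority of $O((R+1)^2\log N)$ independent votes equals $s_j$ with probability at least $1-N^{-2}$. Doing this for each $j$ recovers the key with probability at least $1-1/N$.

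Each skeleton has at most $g2^d$ commands in expectation, and each command has at most $d$ bits. Also $R\le2^d$. The expected running time is thus at most

$$T^*=(N2^dmt)^{c_0}(5k)^k$$

for an absolute constant $c_0$. To remove the assumption that $s_N$ is known, guess it at random and stop the computation after $10T^*$ steps. By Markov's inequality, the success probability is at least $\frac12(\frac9{10}-\frac1N)\ge\frac25$.

For (a), suppose that $m=t=n^c$. Then $m\le n^{d/20}$ for large $n$, since $d\to\infty$. For every constant $k$ and all large $N$, we have $10T^*\le N^{c'}$, where $c'$ depends only on $c$ and $C$. This contradicts Assumption A for the exponent $c'$.

For (b), let $m=t=\lfloor n^{cd}\rfloor$ with $c\le1/20$. Then $m,t\le N^{25cC\log N}$. Since $k\le\log N$, we also have $(5k)^k=N^{O(\log\log N)}$. Hence

$$10T^*\le N^{50c_0cC\log N+O(\log\log N)}.$$

For any positive rational $c\le\min\{1/20,\ \alpha/(100c_0C)\}$, this contradicts Assumption B. ∎ (Theorem 1)

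## 5. A MATCHING RELIABLE ALGORITHM

We now show that the exponent in Theorem 1(b) is optimal up to a constant factor. No assumption is made about connectivity, mixing or local homing sequences.

**THEOREM 7.** *There is an algorithm that, given $n\ge2$, $d\ge1$ and $0<\eta<1$, has the following property on every automaton in $\mathcal A(n,d)$. It uses no reset, and with probability at least $1-\eta$ it makes no prediction mistakes and at most $n^{O(d)}\log^2(2/\eta)$ default mistakes. Its time per trial obeys the same bound.*

Merging equivalent states does not change what the learner sees. We therefore assume throughout this section that the target is reduced, so distinct states have distinct $d$-signatures. Put $\xi=2^{-d-4}$.

### 5.1. Combinatorics

In place of a local homing sequence for every state, we use a window that approximately locates the machine under a given distribution of states.

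**DEFINITION 3.** The target is *$(\ell,\beta)$-orientable* if, for every distribution $\pi$ on its states, there are an input $w\in\{0,1\}^\ell$, an output $o$ and a state $p$ such that the set $A=\{q:q\langle w\rangle=o\}$ satisfies

$$\pi(A)\ge\beta,\qquad \pi\{q\in A:qw=p\}\ge(1-\xi)\,\pi(A).$$

**LEMMA 8.** *Every reduced automaton in $\mathcal A(n,d)$ is $(\ell,\beta)$-orientable with $\ell=d\lfloor\log n\rfloor$ and $\beta=\frac12n^{-(3d+6)}$.*

*Proof.* Start with $w$ empty and with $A$ the set of all states. Let $\sigma$ be the distribution of $qw$, when $q$ is drawn from $\pi$ conditioned on $A$. To *extend by $(x,y)$* means to replace $A$ by $\{q\in A:(qw)\langle x\rangle=y\}$ and then to replace $w$ by $wx$.

Suppose that every state has $\sigma$-mass less than $1-\xi$. Two independent draws from $\sigma$ then differ with probability more than $\xi$. So some $x\in\{0,1\}^d$ distinguishes them with probability at least $\xi2^{-d}$.

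The outputs on $x$ divide the support of $\sigma$ into at most $2^{d+1}$ classes. Call a class *small* if it contains at most half of the support. At most one class is not small, so any distinguished pair has a member in a small class. The small classes therefore have total mass at least $\xi2^{-d-1}$. One of them has mass at least $\xi2^{-2d-2}=2^{-3d-6}$.

Extend by $x$ and the output of this class. The size of the support is at least halved, and $\pi(A)$ is multiplied by at least $2^{-3d-6}$.

After at most $\lfloor\log n\rfloor$ such rounds, some state $r$ has $\sigma$-mass at least $1-\xi$. Make one last extension, by $x=0^{\ell-|w|}$ and $y=r\langle x\rangle$, and put $p=rx$. This retains at least half the mass of $A$, and the fraction that ends in $p$ is at least $1-\xi$. The final set $A$ consists of all states with one specified output on $w$. ∎ (Lemma 8)

### 5.2. Algorithm

Theorem 7 follows from Lemma 8 and the next proposition.

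**PROPOSITION 9.** *Suppose that the target is reduced, belongs to $\mathcal A(n,d)$, and is $(\ell,\beta)$-orientable, with these parameters given to the learner. Then Theorem 7 holds with both bounds replaced by $\mathrm{poly}(n,2^d,2^\ell,1/\beta)\log^2(2/\eta)$.*

The algorithm, which we call **Certify**, keeps a list of $(d+1)$-signatures. The list is initially empty. We will show that each entry is the signature of an actual state, and we call these states *known*.

The entry for a known state $p$ contains its label and the $d$-signatures of $p0$ and $p1$. The learner can therefore tell whether either successor is known, and if so which state it is. An *exit* is an edge from a known state to an unknown state.

The parameters are

$$\rho=\frac{\beta2^{-\ell}}{16n},\qquad \varepsilon=2^{-d-2}\xi\rho,\qquad J=n^22^{2\ell+2d+7},$$

$$K=\Big\lceil2\varepsilon^{-2}\ln\frac{4(n+1)J}{\eta}\Big\rceil,\qquad W=d\Big\lceil2^d\ln\frac{2n(n+1)K}{\eta}\Big\rceil.$$

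The walk is divided into consecutive *episodes*, each with three stages.

1. Observe $\ell$ moves, with input $w$ and output $o$. At the end, the *trigger* $(w,o)$ *fires*.
2. Place a token on each known state, and move the tokens according to the input. Remove a token whenever its label disagrees with the observed label, including at placement. If the token placed on $p$ crosses an exit $e$, remove it and fire the trigger $(w,o,p,e)$. The stage ends when no tokens remain.
3. Observe $d+1$ more moves.

The algorithm answers "?" in every trial, with one exception. Suppose that $W$ moves of stage 2 have been completed and some token is still present after the current move. Then it predicts that token's label. An episode may last forever, but it incurs at most $\ell+W+d+2$ default mistakes.

Whenever a trigger $\kappa$ fires, the algorithm records the next $d+1$ input bits $x$. It also records the output $y$ on these bits, beginning with the label at the moment of firing. Each trigger fires at most once per episode.

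The list is held fixed for a *batch* of $K$ episodes. At the end of a batch, let $f(\kappa)$ be the fraction of its episodes in which $\kappa$ fired. Let $f(\kappa,x,y)$ be the fraction in which it fired with record $(x,y)$. The algorithm *accepts* $\kappa$ if $f(\kappa)\ge\rho$ and, for every $x\in\{0,1\}^{d+1}$, there is an output $y_x$ with

$$2^{d+1}f(\kappa,x,y_x)\ge(1-2\xi)f(\kappa).\tag{3}$$

For each accepted trigger it adds the table $x\mapsto y_x$ to the list, unless that table is already present. Then it begins the next batch. If the list ever becomes malformed or exceeds $n$ entries, the algorithm answers "?" from then on.

In the next three lemmas, condition on the history up to the start of a batch, and assume that every entry then on the list is genuine. With the list fixed, an episode is determined by its starting state and the subsequent input bits. Write $\Pr_q$ for the law of an episode started at $q$, and put $\Pr_\pi=\sum_q\pi(q)\Pr_q$.

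We consider the events "$\kappa$ fires," "$\kappa$ fires with record $(x,y)$," and "the episode never ends." There are at most $3n^22^{2\ell+1}$ triggers and $2^{2d+3}$ records, so there are at most $J$ such events.

**LEMMA 10.** *With probability at least $1-\eta/(2(n+1))$, either the batch never ends or the following holds. If $\pi$ is the empirical distribution of the starting states of its episodes, then the frequency of each of these events $E$ is within $\varepsilon$ of $\Pr_\pi[E]$.*

*Proof.* Fix $E$. If episode $i$ begins at state $q_i$, let $X_i$ be the indicator of $E$ in that episode minus $\Pr_{q_i}[E]$. If episode $i$ never begins, let $X_i=0$. These are martingale differences of absolute value at most 1. By Azuma's inequality,

$$\Pr\Big[\Big|\sum_{i=1}^KX_i\Big|>\varepsilon K\Big]\le2e^{-\varepsilon^2K/2}\le\frac{\eta}{2(n+1)J}.$$

Take a union bound over the events. ∎ (Lemma 10)

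**LEMMA 11.** *Suppose that the batch ends and the estimates of Lemma 10 hold. Then every table added to the list is genuine, and at least one new state becomes known.*

*Proof.* Consider a trigger $\kappa$ with $f(\kappa)\ge\rho$. Then $\Pr_\pi[\kappa\text{ fires}]>0$. Let $\sigma_\kappa$ be the distribution of the true state at the moment of firing, under $\Pr_\pi$ conditioned on $\kappa$ firing. Put $v(x,y)=\sigma_\kappa\{r:r\langle x\rangle=y\}$.

The bits read after the firing are uniform and independent of the past. Thus

$$\Pr_\pi[\kappa\text{ fires with record }(x,y)]=2^{-d-1}v(x,y)\Pr_\pi[\kappa\text{ fires}].$$

The estimates of Lemma 10 now give

$$\big|2^{d+1}f(\kappa,x,y)-v(x,y)f(\kappa)\big|\le(2^{d+1}+1)\varepsilon\le\xi f(\kappa).\tag{4}$$

If $\kappa$ is accepted, then (3) and (4) imply $v(x,y_x)\ge1-3\xi$ for every $x$. The states that disagree with the accepted table anywhere have total mass at most $3\xi2^{d+1}=3/8$. The table is therefore the signature of an actual state, whose $\sigma_\kappa$-mass exceeds $1/2$. This proves the first assertion.

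Conversely, suppose that $f(\kappa)\ge\rho$ and $\sigma_\kappa(r)\ge1-\xi$ for some state $r$. By (4), condition (3) holds with $y_x=r\langle x\rangle$, so $\kappa$ is accepted. The table added must be that of $r$, the only state of mass greater than $1/2$. It remains to find such a trigger with $r$ unknown.

Apply Definition 3 to $\pi$, obtaining $w$, $o$, $p$ and $A$. If $p$ is unknown, take $\kappa=(w,o)$. It fires with probability $2^{-\ell}\pi(A)\ge2\rho$, so $f(\kappa)\ge\rho$. Also $\sigma_\kappa(p)\ge1-\xi$, as required.

Suppose instead that $p$ is known. Let $\lambda_e$ be the probability that a random walk from $p$ first leaves the known states through the exit $e$. Let $\lambda_\infty$ be the probability that it never leaves them.

Under $\Pr_\pi$, with probability at least $\beta2^{-\ell}/2$, stage 1 produces $(w,o)$ and ends at $p$. The token placed on $p$ then follows the true state and never disagrees with a label. Since no episode of the batch was infinite,

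$$\tfrac12\beta2^{-\ell}\lambda_\infty\le\Pr_\pi[\text{the episode never ends}]\le\varepsilon.$$

Hence $\lambda_\infty\le1/2$. There are at most $2n$ exits, so some exit $e$ has $\lambda_e\ge1/(4n)$. Let $r$ be its unknown endpoint, and take $\kappa=(w,o,p,e)$.

From a starting state $q\in A$ with $qw=p$, this trigger fires with probability exactly $2^{-\ell}\lambda_e$, and the true state at firing is $r$. From any other $q\in A$, it fires with probability at most $2^{-\ell}\lambda_e$, since the token must still cross $e$. From outside $A$, it never fires. Consequently $\sigma_\kappa(r)\ge1-\xi$, and

$$\Pr_\pi[\kappa\text{ fires}]\ge\tfrac12\beta2^{-\ell}\lambda_e\ge2\rho.$$

So $f(\kappa)\ge\rho$, and $r$ becomes known. ∎ (Lemma 11)

**LEMMA 12.** *With probability at least $1-\eta/(2(n+1))$, no prediction mistake occurs during the batch.*

*Proof.* Suppose that a token is present after $W$ moves and is not on the true state. Two walks that meet stay together, so the token was off the true state throughout.

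Divide the $W$ moves into segments of length $d$. Whenever the token and the true state differ at the start of a segment, that segment distinguishes them with conditional probability at least $2^{-d}$. The supposed event thus has probability at most

$$(1-2^{-d})^{W/d}\le\frac{\eta}{2n(n+1)K}.$$

At most $nK$ tokens are placed in the batch. If none of these events occurs, every prediction is made by a token on the true state. ∎ (Lemma 12)

*Proof of Proposition 9.* Apply Lemmas 10–12 inductively to the first $n+1$ batches. With probability at least $1-\eta$, the list remains genuine, no prediction mistake occurs, and each completed batch makes a new state known.

On this event, at most $n$ batches are completed. So at most $(n+1)K$ episodes ever begin, and the number of default mistakes is at most

$$1+(n+1)K(\ell+W+d+2),$$

where the first term allows for the label of the start state. This has the claimed form. Each trial involves at most $n$ tokens and signatures, and at most $J$ counters of $O(\log K)$ bits, which gives the time bound. ∎ (Proposition 9)

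## 6. EXTENSIONS

### 6.1. Reliability for Randomly Labeled Automata

The reset-free algorithm of [9] discards an unsuitable window after it has caused a prediction mistake or produced too many states. **Certify** checks each signature before using it. This gives a stronger guarantee in the original setting of random labels.

**THEOREM 13.** *Fix $c>0$. There is an algorithm with the following property for all large $n$ and all $0<\eta<1$. For every strongly connected $n$-state graph and all but an $n^{-c}$ fraction of its labelings, with probability at least $1-\eta$ over the walk, the algorithm makes no prediction mistakes and at most $\mathrm{poly}(n)\log^2(2/\eta)$ default mistakes. It uses no reset, and its time per trial obeys the same bound.*

*Proof.* By (F2) and (F3), outside an $n^{-c}$ fraction of the labelings, the depth is $O(\log n)$ and every state has a local homing sequence of length $\ell=O(\log n)$. We may take all these sequences to have the same length, since an extension of a local homing sequence is again one. Both properties pass to the reduced automaton.

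Given $\pi$, choose a state $q$ with $\pi(q)\ge1/n$, and let $w$ be its local homing sequence. Taking $o=q\langle w\rangle$ and $p=qw$ shows that the target is $(\ell,1/n)$-orientable. Now apply Proposition 9. ∎ (Theorem 13)

The reliability here holds with high probability over the walk, whereas the algorithm with resets in (F1) is reliable on every walk. For an arbitrary graph and an arbitrary exceptional fraction $\delta$, (F2) and Theorem 7 give the same guarantee with $n^{O(\log(n/\delta))}$ in place of $\mathrm{poly}(n)$.

### 6.2. Open Problems

Under Assumption A, and for the depths covered by Theorem 1, the number of resets needed for efficient learning lies between $2^d/\log^5n$ and $O(nd2^d)$. We do not know whether the factor $n$ is necessary. We also do not know whether the cost without a reset remains $n^{\Theta(d)}$ when $d$ is much larger than $\log n$. Finally, our reduction uses the sensitive coordinate of the predicate. It would be interesting to obtain the separation from an arbitrary local pseudorandom generator of polynomial stretch.
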